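# Finite Support Identification for $l_0$ Regularized Convex Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth convex function plus $\lambda\|x\|_0$ under box and cone constraints. Lu bounded the cost of finding an $\epsilon$-approximate local minimizer by hard thresholding, assuming nondegeneracy and a Lagrange multiplier for every support. We remove both assumptions. The main point is that, for every feasible problem, the support can be selected with a finite quadratic penalty that does not depend on $\epsilon$. The resulting method identifies the exact support of a local minimizer in finitely many iterations and certifies a radius of local optimality. If the final support has a multiplier, the whole sequence converges, and Lu's orders $\epsilon^{-1}$ and $\epsilon^{-2}$, for strongly convex and convex objectives, fall to $\epsilon^{-1/2}$ and $\epsilon^{-1}$, up to logarithms. For polyhedral cones and strongly convex objectives we obtain linear convergence. A lower bound shows that the cost of identification must grow like the square root of the finite penalty, as ours does.

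## 1 Introduction

Sparse solutions of linear and conic systems are often sought through the model
$$\min\{F(x):=f(x)+\lambda\|x\|_0:\ Ax-b\in\mathcal K^*,\ x\in\mathcal B\}.\tag{1}$$
Here $f$ is smooth and convex, $\lambda>0$, and $\mathcal K^*$ is the dual of a closed convex cone $\mathcal K$. The box $\mathcal B=\{x\in\mathbb R^n:l\le x\le u\}$ has possibly infinite bounds $l\le0\le u$. Write $I(x)=\{i:x_i=0\}$ and $\mathcal B_I=\{x\in\mathcal B:x_I=0\}$. A point $x$ is a local minimizer of (1) exactly when it solves
$$f_I^*:=\min\{f(y):Ay-b\in\mathcal K^*,\ y\in\mathcal B_I\}\tag{2}$$
with $I=I(x)$. Following Lu [11], we call $x\in\mathcal B$ an *$\epsilon$-approximate local minimizer* if some $\mu\in-\mathcal K$ satisfies
$$\operatorname{dist}(Ax-b,\mathcal K^*)\le\epsilon,\quad \mu^T\Pi_{\mathcal K^*}(Ax-b)=0,\quad \operatorname{dist}\big(0,\nabla f(x)+A^T\mu+\mathcal N_{\mathcal B_{I(x)}}(x)\big)\le\epsilon.\tag{3}$$

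Lu extended the iterative hard thresholding (IHT) method of [3] to boxes. He proved that it converges, identifies the support of its limit, and has logarithmic complexity for strongly convex $f$. For cone constraints he applied IHT to a quadratic penalty with parameter about $t/\epsilon$, where $t$ bounds a multiplier of (2) for every $I$. The resulting theorems [11, Theorems 4.1, 4.2 and 4.5] have three limitations.

- A finite $t$ forces $x=0$ to be feasible, which excludes $Ax=b$ with $b\ne0$. One cannot simply ignore the infeasible sets $I$. For $\min\{x^2/2+2\|x\|_0:x=1\}$ with $t=1$ and $\epsilon=1/2$, the prescribed penalty is $2+8^{-1/2}$, and IHT never leaves the origin.
- The complexity bounds require a positive margin $\alpha$ from ties in the thresholding step. They contain a quantity $\theta$ that depends on $\alpha$, on the number of support changes, and on $\epsilon$.
- The threshold tends to zero with $\epsilon$. Only accumulation points are shown to be local minimizers, and their support need not be identified (Remark 4.7).

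Later work on boxes includes accelerated methods [20] and an extension to group sparsity that retains $\alpha>0$ [21]. Identification times for $l_0$ and $l_p$ models are studied in [18], and stronger notions of local optimality in [1, 2]. For general constraints, the penalty decomposition, augmented Lagrangian and exact penalty methods of [13, 4, 7] have asymptotic guarantees. We know of no earlier bound on the cost of identifying the support of a local minimizer of (1).

We give a method that needs no constraint qualification and no nondegeneracy. It identifies the support of a local minimizer $x^*$ in finite time, and $F(x^k)\to F(x^*)$. Its iterates have a lower bound on their nonzero entries and a radius of approximate optimality, both independent of $\epsilon$. For a fixed problem, the orders of complexity for (3) are as follows.

| | $f$ strongly convex | $f$ convex, $\mathcal B$ bounded |
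|---|---|---|
| [11]: $t<\infty$ and $\alpha>0$ | $\epsilon^{-1}\log(\theta/\epsilon)$ | $\epsilon^{-2}\log(\theta/\epsilon)$ |
| Here: feasibility only | $\epsilon^{-1}\log(1/\epsilon)$ | $\epsilon^{-3/2}$ |
| Here: a multiplier for the final support | $\epsilon^{-1/2}\log(1/\epsilon)$ | $\epsilon^{-1}$ |

These exponents are known for convex programs without the $l_0$ term [9, 12, 14]. Condition (3) alone can even be met by ignoring that term. Our contribution is that support identification and quantitative local optimality come at the same order of cost. The number of support changes enters only an additive term that is bounded independently of $\epsilon$. We also extend the logarithmic complexity of [11, Theorem 3.5] from boxes to polyhedral constraints, without $\alpha$.

The method is not plain IHT. It alternates thresholding with minimization on a support, as in hard thresholding pursuit [5], and it tries deletions, as in forward-backward selection [22]. The new ingredient is the use of two penalties. One selects the support and stays bounded, while the other controls the accuracy.

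Section 2 collects the convex tools. Section 3 treats support selection over a box. Section 4 contains the main results and the lower bound, and Section 5 lists what remains open.

### 1.1 Notation

Norms are Euclidean unless marked. We write $\Pi_X$ and $\mathcal N_X$ for the projection and the normal cone, and set $f_I^*=\infty$ if (2) is infeasible.

**Assumption 1.** Problem (1) is feasible, $\mathcal B\ne\{0\}$, and $f$ is convex with an $L_f$-Lipschitz gradient on $\mathcal B$. One of the following holds:

- **(S)** $f$ is strongly convex with modulus $\sigma>0$;
- **(C)** $\|x\|\le D$ on $\mathcal B$, in which case we put $\sigma=0$.

In both cases $f$ has compact level sets in $\mathcal B$. Let $\delta_{\mathcal B}\in(0,\infty]$ be the smallest nonzero number among the $|l_i|$ and $u_i$. Fix a positive $a\ge\|A\|$ and $\rho_0\ge\max\{L_f,\lambda/\delta_{\mathcal B}^2\}/a^2$, and set
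$$\gamma=\frac\lambda{18},\qquad E=\begin{cases}\sqrt{\gamma/(2\sigma)}&\text{in case (S)},\\ 2D&\text{in case (C)},\end{cases}\qquad \eta_j=2^{-j}\frac\gamma E.$$
Let $d(x)=\operatorname{dist}(Ax-b,\mathcal K^*)$ and
$$\Phi_r(x)=f(x)+\frac r2d(x)^2,\qquad \mu_r(x)=r[Ax-b-\Pi_{\mathcal K^*}(Ax-b)].$$
Moreau's decomposition gives
$$\nabla\Phi_r=\nabla f+A^T\mu_r,\qquad \mu_r(x)\in-\mathcal K,\qquad \mu_r(x)^T\Pi_{\mathcal K^*}(Ax-b)=0.\tag{4}$$
A *multiplier* for (2) is a vector $\mu\in-\mathcal K$ with $f(x)+\mu^T(Ax-b)\ge f_I^*$ on $\mathcal B_I$. It yields
$$f(x)\ge f_I^*-\|\mu\|d(x)\qquad(x\in\mathcal B_I).\tag{5}$$

An *iteration* is a bounded number of evaluations of $f$ and $\nabla f$, products with $A$ and $A^T$, and projections onto $\mathcal K^*$ and boxes. Constants in $O(\cdot)$ are absolute unless the problem is said to be fixed.

## 2 Technical preliminaries

The results of this section adapt known techniques. The first is the accumulative regularization of Lan, Ouyang and Zhang [10], in a form that evaluates gradients only on the constraint set.

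**Lemma 2.1.** Let $\psi$ be $\nu$-strongly convex with an $L$-Lipschitz gradient on a closed convex set $X$, where $0<\nu\le L$. Let $\bar x$ be its minimizer. From any $x\in X$, $O(\sqrt{L/\nu})$ gradients and projections produce $x^+\in X$ and $v\in\nabla\psi(x^+)+\mathcal N_X(x^+)$ with
$$\nu\|x^+-\bar x\|\le\|v\|\le\tfrac\nu2\|x-\bar x\|.$$

*Proof.* The first inequality is strong monotonicity. With $k$ gradients at points of $X$, Nesterov's method [16, Theorem 2] reaches an objective gap of at most $2L\|x-\bar x\|^2/k^2$. It therefore reduces the distance to the minimizer by any fixed factor in $O(\sqrt{L/\nu})$ steps. Use it to find $y_0$ with $h:=\|y_0-\bar x\|\le\|x-\bar x\|/60$.

Let $p$ be the least positive integer with $4^p\nu\ge L$. Put $\psi_0=\psi$ and
$$\psi_k=\psi_{k-1}+\tfrac{4^k\nu}2\|\cdot-y_{k-1}\|^2\qquad(1\le k\le p).$$
Let $\bar x_k$ minimize $\psi_k$, and compute $y_k$ with $\|y_k-\bar x_k\|\le\|y_{k-1}-\bar x_k\|/8$. Each $\nabla\psi_k$ is $7L$-Lipschitz, so stage $k$ costs $O(2^{-k}\sqrt{L/\nu})$.

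Comparing $\psi_k$ at $\bar x_k$ and $\bar x_{k-1}$ gives $\|y_{k-1}-\bar x_k\|\le\|y_{k-1}-\bar x_{k-1}\|$. Hence $\|y_k-\bar x_k\|\le8^{-k}h$ and $\|y_k-y_{k-1}\|\le9\cdot8^{-k}h$.

Set $x^+=\Pi_X(y_p-\nabla\psi_p(y_p)/(7L))$. This step does not increase the distance to $\bar x_p$. Thus $\|x^+-y_p\|\le2\cdot8^{-p}h$ and $\|x^+-y_{k-1}\|\le16\cdot8^{-k}h$. The vector
$$v=\nabla\psi_p(x^+)-\nabla\psi_p(y_p)+7L(y_p-x^+)-\sum_{k=1}^p4^k\nu(x^+-y_{k-1})$$
lies in $\nabla\psi(x^+)+\mathcal N_X(x^+)$, and $\|v\|\le28L8^{-p}h+16\nu h\le30\nu h$. ∎

We call this procedure a *sweep*. In this section and the next, $\phi$ is convex on $\mathcal B$ with modulus $\sigma$, and its gradient has Lipschitz constant $L_\phi\ge2\lambda/\delta_{\mathcal B}^2$. For $r\ge\rho_0$, the function $\Phi_r$ qualifies with $L_\phi=2ra^2$. Put $\phi_I^*=\min_{\mathcal B_I}\phi$.

A point $x\in\mathcal B_I$ is *$\eta$-stationary* on $\mathcal B_I$ if $\operatorname{dist}(0,\nabla\phi(x)+\mathcal N_{\mathcal B_I}(x))\le\eta$. If $\eta\le\eta_0$, such a point satisfies, for all $y\in\mathcal B_I$,
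$$\nabla\phi(x)^T(y-x)+\tfrac\sigma2\|y-x\|^2\ge-\eta\|y-x\|+\tfrac\sigma2\|y-x\|^2\ge-E\eta.\tag{6}$$
In particular, $\phi(x)\le\phi_I^*+E\eta$. We compute these points as follows.

- In case (S), repeat sweeps until $\|v\|\le\eta$. Each sweep at least halves $\|v\|$. Since $\sigma\|\bar x\|\le\|\nabla\phi(0)\|$, the cost from the origin is $O(\sqrt{L_\phi/\sigma}\log(2+\|\nabla\phi(0)\|/\eta))$. From a $2\eta$-stationary point, one sweep suffices.
- In case (C), apply one sweep to $\phi+\frac\nu2\|\cdot\|^2$ with $\nu=\eta/E$. Then $\|v-\nu x^+\|\le2\nu D=\eta$. Since $\delta_{\mathcal B}\le D$ gives $\nu\le L_\phi$, the cost is $O(\sqrt{L_\phi D/\eta})$.

The next method is an adaptive form of the penalty method of Lan and Monteiro [9].

**Penalty method for (2):** Given $I$ and $\rho\ge\rho_0$, set $r=\rho$ and $j=0$.

1) Compute an $\eta_j$-stationary point $x$ of $\Phi_r$ on $\mathcal B_I$. Start from the origin in the first call and, in case (S), whenever $r$ has just changed. Otherwise start from the previous $x$.
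2) If $d(x)>\eta_j$, or if we are in case (C) and $r\eta_j<E$, double $r$ and go to step 1).
3) Output $x$ as the *iterate of level $j$*. Increase $j$ by one and go to step 1).

**end**

Its cost is described by
$$T(r,\eta)=\begin{cases}a\sqrt{r/\sigma}\,\log\Big(2+\dfrac{\|\nabla f(0)\|+ra\|b\|+\eta_0}\eta\Big)&\text{in case (S)},\\[6pt] a\sqrt{rD/\eta}&\text{in case (C)}.\end{cases}$$

**Theorem 2.2.**

(i) An initial part of the run during which $r\le R$ and $\eta_j\ge\eta$ takes $O(T(R,\eta))$ iterations.

(ii) If (2) has a multiplier of norm at most $t$, then $r$ is doubled only when $r<2(t+E)/\eta_j$.

(iii) If (2) is feasible, iterates of all levels are produced. They are bounded, and their accumulation points solve (2). They converge in case (S), and also in case (C) if (2) has a multiplier.

*Proof.* (i) In case (C), $r/\eta_j$ doubles between consecutive calls, so the cost bounds form a geometric sum. In case (S), the calls started at the origin are likewise bounded by a geometric sum. There are at most $\log_2(\eta_0/\eta)$ other calls, and each takes one sweep.

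(ii) By (6), every point computed in step 1) satisfies
$$\Phi_r(x)\le\min_{\mathcal B_I}\Phi_r+E\eta_j\le f_I^*+E\eta_j.\tag{7}$$
If $d(x)>\eta_j$, then (5) gives $\frac r2d(x)^2<(t+E)d(x)$, and the claim follows. The other reason for doubling gives $r<E/\eta_j$.

(iii) By (7), both $f(x)$ and $rd(x)^2$ are bounded. So every level ends and the iterates are bounded. Their accumulation points are feasible by step 2) and optimal by (7). In case (S) the solution is unique.

In case (C), suppose a multiplier exists. We use a Tikhonov path argument. Let $x^\dagger$ be the solution of least norm and $t$ the least norm of a multiplier. Index all calls of step 1) by $k$, with parameters $r_k,\nu_k$ and result $x_k$. Let $\bar x_k$ minimize $\Phi_{r_k}+\frac{\nu_k}2\|\cdot\|^2$ on $\mathcal B_I$, and put $\mu_k=\mu_{r_k}(\bar x_k)$.

We have $\nu_k\to0$, and $r_k\nu_k\ge1/2$ after level $0$. Since $\Phi_{r_k}(\bar x_k)\le f_I^*+\nu_kD^2/2$, all accumulation points of $\{\bar x_k\}$ solve (2). By (4), $\bar x_k$ also minimizes $f(y)+\mu_k^T(Ay-b)+\frac{\nu_k}2\|y\|^2$ on $\mathcal B_I$. This minimum is at least $f(\bar x_k)$, which tends to $f_I^*$. Hence every accumulation point of $\{\mu_k\}$ is a multiplier, and $\liminf\|\mu_k\|\ge t$.

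Test the optimality condition of $\bar x_k$ at $x^\dagger$. With (4) and (5), this gives
$$\nu_k\bar x_k^T(\bar x_k-x^\dagger)\le f_I^*-f(\bar x_k)-r_kd(\bar x_k)^2\le\|\mu_k\|(t-\|\mu_k\|)/r_k.$$
Thus, after level $0$, $\bar x_k^T(\bar x_k-x^\dagger)\le2t\max\{t-\|\mu_k\|,0\}$, which tends to zero. Every accumulation point of $\{\bar x_k\}$ therefore has norm at most $\|x^\dagger\|$, so $\bar x_k\to x^\dagger$. Lemma 2.1 gives $\|x_k-\bar x_k\|\le\frac12\|x_{k-1}-\bar x_k\|$, and hence $x_k\to x^\dagger$. ∎

For polyhedral cones we also use the extragradient method [8]. Let $Z=\mathcal B_I\times(-\mathcal K)$, $G(x,\mu)=(\nabla f(x)+A^T\mu,\ b-Ax)$ and $L_G=L_f+a$. Starting from $w=0$, the method repeats
$$\hat w=\Pi_Z\big(w-G(w)/(2L_G)\big),\qquad w^+=\Pi_Z\big(w-G(\hat w)/(2L_G)\big).\tag{8}$$
Its analysis follows Tseng's error bound approach [19].

**Lemma 2.3.** In case (S), suppose that $\mathcal K$ is polyhedral and (2) is feasible. Then the $x$-components of (8) converge R-linearly to the solution $x^*$ of (2).

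*Proof.* The constraints are linear, so the set $Z^*$ of zeros of $G+\mathcal N_Z$ is nonempty. All its points have $x$-component $x^*$. The map $G$ is monotone and $L_G$-Lipschitz. By [8], the iterates converge to some $w^\infty\in Z^*$, and
$$\|w^+-w^*\|^2\le\|w-w^*\|^2-\tfrac34\|w-\hat w\|^2\qquad(w^*\in Z^*).\tag{9}$$
The vector $v=G(\hat w)-G(w)+2L_G(w-\hat w)$ lies in $G(\hat w)+\mathcal N_Z(\hat w)$ and has norm at most $3L_G\|w-\hat w\|$.

The graph of $\mathcal N_Z$ is a finite union of polyhedra. Eventually, $(\hat w,v-G(\hat w))$ always lies in one of them, $P$, that contains $(w^\infty,-G(w^\infty))$. Let $G_0$ be the affine map obtained from $G$ by replacing $\nabla f(x)$ with $\nabla f(x^*)$. The linear system $x=x^*$, $(w,-G_0(w))\in P$ defines a nonempty subset of $Z^*$. The point $\hat w=(\hat x,\hat\mu)$ violates it by at most a constant times $\|\hat x-x^*\|+\|v\|$.

Hoffman's bound [6] now gives $h:=\operatorname{dist}(\hat w,Z^*)\le C(\|\hat x-x^*\|+\|v\|)$. Strong convexity gives $\sigma\|\hat x-x^*\|^2\le\|v\|h$. Together these imply $h\le C'\|v\|$, so $\operatorname{dist}(w,Z^*)\le C''\|w-\hat w\|$. By (9), $\operatorname{dist}(w,Z^*)$ eventually decreases geometrically. ∎

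## 3 $l_0$ regularized box constrained convex programming

We now consider
$$\underline\Psi:=\inf_{x\in\mathcal B}\{\Psi(x):=\phi(x)+\lambda\|x\|_0\}.\tag{10}$$
We seek a set $I$ for which *every* nearly optimal point of $\phi$ on $\mathcal B_I$ has zero set exactly $I$. This uniformity will let us impose the cone constraint afterwards.

Put $L=2L_\phi$ and $\delta=\sqrt{2\lambda/L}$, so that $\delta<\delta_{\mathcal B}$. For $x\in\mathcal B$, let $p=\Pi_{\mathcal B}(x-\nabla\phi(x)/L)$. Let $H(x)$ be $p$ with all entries of magnitude at most $\delta$ set to zero. This is an IHT step of [11] for (10).

**Support selection method for (10):** Given $I_0$, set $I=I_0$.

1) Compute, from the origin, an $\eta_0$-stationary point $\hat x$ of $\phi$ on $\mathcal B_I$. Set $W=\phi(\hat x)$.
2) If $I(H(\hat x))\ne I$, replace $I$ by $I(H(\hat x))$ and go to step 1).
3) For each $i\notin I$ with $\sigma\hat x_i^2\le4\lambda$, compute from the origin an $\eta_0$-stationary point $y$ on $\mathcal B_{I\cup\{i\}}$. If $\phi(y)\le W+2\lambda/3$, add $i$ to $I$ and go to step 1).
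4) Return $(I,W)$.

**end**

Each execution of step 1) begins a *pass*. We first show that a change in step 2) gains a fixed fraction of $\lambda$.

**Lemma 3.1.** Let $x\in\mathcal B_I$, $g=\nabla\phi(x)$ and $z=H(x)$.

(i) If $z_i=0$, then $(Lx_i-g_i)\tau\le L\delta|\tau|$ for all $\tau\in[l_i,u_i]$.

(ii) If $I(z)\ne I$, then $\Psi(z)\le\phi(x)+\lambda(n-|I|)-\lambda/3$.

*Proof.* (i) If $\tau>0$, then $u_i>\delta$, so $x_i-g_i/L>\delta$ would give $p_i>\delta$. The case $\tau<0$ is symmetric.

(ii) We have $\phi(z)-\phi(x)\le\sum_ic_i$, where $c_i=g_i(z_i-x_i)+\frac L4(z_i-x_i)^2$.

If $z_i\ne0$, the projection inequality gives $c_i\le-\frac{3L}4(z_i-x_i)^2\le0$. If also $i\in I$, then $c_i\le-3\lambda/2$.

If $z_i=0$, part (i) with $\tau=x_i$ gives $c_i\le L(\delta|x_i|-\frac34x_i^2)\le2\lambda/3$. If also $i\in I$, then $c_i=0$.

After the $l_0$ term is included, an index leaving $I$ contributes at most $-\lambda/2$, and an index joining $I$ at most $-\lambda/3$. All other indices contribute at most zero. ∎

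The next theorem describes the output. Write $\Psi_I=\phi_I^*+\lambda(n-|I|)$.

**Theorem 3.2.** The method stops within $1+4(\Psi_{I_0}-\underline\Psi)/\lambda$ passes, and within $4n+1$ passes if $I_0=\emptyset$. Its output satisfies $\Psi_I\le\Psi_{I_0}$ and $\phi_I^*\le W\le\phi_I^*+\gamma$. Every $x\in\mathcal B_I$ with $\phi(x)\le W+2\gamma$ has the following properties.

(a) $|x_i|\ge\delta/2$ for all $i\notin I$. In particular, $I(x)=I$.

(b) $\phi(y)\ge\phi(x)+\lambda/2$ for all $y\in\mathcal B$ with $I(y)\supsetneq I$.

(c) $\Psi(y)\ge\Psi(x)+\lambda/3$ for all $y\in\mathcal B$ with $I(y)\ne I$ and $\|y-x\|_\infty\le\delta/4$.

*Proof.* By (6), $\phi_I^*\le W\le\phi_I^*+\gamma$ in every pass. By Lemma 3.1(ii) and the test in step 3), each change of $I$ lowers $\Psi_I$ by at least $\lambda/3-\gamma\ge\lambda/4$. Since $\Psi_I\ge\underline\Psi$ and $\Psi_I\ge\Psi_\emptyset-\lambda n$, both counts follow. From now on, $\hat x$ is the point of the last pass.

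We prove (b) first. Let $i\notin I$ and $y\in\mathcal B_{I\cup\{i\}}$. If $i$ was tried in step 3), then (6) gives $\phi(y)\ge W+2\lambda/3-\gamma$. Otherwise, strong convexity at $(\hat x+y)/2\in\mathcal B_I$ gives
$$\phi(y)\ge2\phi_I^*-W+\sigma\hat x_i^2/4\ge W-2\gamma+\lambda\ge W+2\lambda/3-\gamma.$$
In both cases $\phi(y)\ge\phi(x)+2\lambda/3-3\gamma=\phi(x)+\lambda/2$.

For (a), suppose that $i\notin I$ and $|x_i|<\delta/2$. Let $e_i$ be the $i$th unit vector. Both points $x\pm x_ie_i$ lie in $\mathcal B_I$, because $\delta<\delta_{\mathcal B}$. By (b), the bound $\phi_I^*\ge\phi(x)-3\gamma$, and smoothness,
$$\lambda/3\le\phi(x-x_ie_i)+\phi(x+x_ie_i)-2\phi(x)\le L_\phi x_i^2<\lambda/4.$$
This is a contradiction.

For (c), let $g=\nabla\phi(\hat x)$. Since $I(H(\hat x))=I$, Lemma 3.1(i) gives $g_iy_i\ge-L\delta|y_i|$ for $i\in I$. Apply (6) at $\hat x$ to the point obtained from $y$ by setting $y_I$ to zero. This yields
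$$\phi(y)\ge W+g^T(y-\hat x)+\tfrac\sigma2\|y-\hat x\|^2\ge W-\gamma-L\delta\|y_I\|_1.$$
By (a), $y$ has no zero entry outside $I$. So $k:=\|y_I\|_0\ge1$ and $\|y\|_0=\|x\|_0+k$. Also $L\delta\|y_I\|_1\le kL\delta^2/4=k\lambda/2$. Hence $\Psi(y)-\Psi(x)\ge k\lambda/2-3\gamma\ge\lambda/3$. ∎

## 4 $l_0$ regularized convex cone programming

Fix a set $I_0$ for which (2) is feasible. The choice $I_0=\emptyset$ is always allowed. Define
$$V(I)=f_I^*+\lambda(n-|I|),\qquad V_\rho(I)=\min_{\mathcal B_I}\Phi_\rho+\lambda(n-|I|),\qquad \Delta=V(I_0)+\lambda-\inf_{\mathcal B}F.$$
Note that $\lambda\le\Delta<\infty$.

A quadratic penalty is usually not exact. However, Theorem 3.2 tolerates an error of order $\lambda$, and a finite penalty always reaches that accuracy.

**Lemma 4.1.** There is a finite $\bar\rho\ge\rho_0$ such that
$$V_{\bar\rho}(I)\ge\min\{V(I)-\gamma,\ V(I_0)+\lambda\}\quad\text{for all }I.\tag{11}$$
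Suppose that every feasible problem (2) has a multiplier of norm at most $t$, and that $d\ge\zeta>0$ on $\mathcal B_I$ whenever (2) is infeasible. Then one may take $\bar\rho=\max\{\rho_0,\ 9t^2/\lambda,\ 2\Delta/\zeta^2\}$.

*Proof.* The value $V_\rho(I)$ is nondecreasing in $\rho$ and at most $V(I)$. If it stays bounded as $\rho\to\infty$, the minimizers of $\Phi_\rho$ on $\mathcal B_I$ lie in a compact level set of $f$, and $d$ tends to zero along them. An accumulation point is feasible, so $\lim V_\rho(I)=V(I)$. If it is unbounded, both sides of this identity are infinite. There are finitely many sets $I$, so (11) holds for large $\bar\rho$.

For the explicit value, (5) gives $V_\rho(I)\ge V(I)-t^2/(2\rho)$ when (2) is feasible. Otherwise $V_\rho(I)\ge\inf_{\mathcal B}F+\rho\zeta^2/2$. ∎

Below, $\bar\rho\ge\rho_0$ is any number satisfying (11). Under the hypotheses of [11], all problems (2) are feasible, so $\bar\rho=\max\{\rho_0,9t^2/\lambda\}$ will do. The method itself uses none of $\bar\rho$, $t$ and $\epsilon$.

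**Hard thresholding method for (1):** Set $\rho=\rho_0$.

1) Run the support selection method from $I_0$ with $\phi=\Phi_\rho$ and $L_\phi=2\rho a^2$. Let $(I,W)$ be its output.
2) Run the penalty method with $I$ and $\rho$, appending its iterates to the sequence $\{x^k\}$. Immediately after each execution of its first step, test whether
$$\Phi_r(x)\le W+2\gamma.\tag{12}$$
If the test fails, discard $x$, double $\rho$ and return to support selection.

**end**

The work done with one value of $\rho$ is a *round*. The following lemma controls both penalties.

**Lemma 4.2.**

(i) The parameter $\rho$ is doubled only if $\rho<\bar\rho$ and $r$ has been doubled in the current round.

(ii) The parameter $r$ is doubled only if $r<2\Delta/\eta_j^2$. If (2) is infeasible for the current $I$, it is doubled only if $r<\bar\rho$.

*Proof.* (i) If (12) fails, then (7) gives
$$\min_{\mathcal B_I}\Phi_r+\gamma>W+2\gamma\ge\min_{\mathcal B_I}\Phi_\rho+2\gamma.$$
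Hence $r>\rho$ and $V_\rho(I)<V(I)-\gamma$. Theorem 3.2 also gives $V_\rho(I)\le V_\rho(I_0)\le V(I_0)$. By (11) and monotonicity, $\rho<\bar\rho$.

(ii) When $r$ is doubled, the current $x$ satisfies (12). Therefore
$$\Phi_r(x)+\lambda(n-|I|)\le V_\rho(I)+3\gamma<V(I_0)+\lambda.$$
The left side is at least $F(x)+\frac r2d(x)^2$, so $rd(x)^2<2\Delta$. This proves the first claim if $d(x)>\eta_j$. Otherwise $r\eta_j^2<E\eta_j\le\gamma<2\Delta$. The left side is also at least $V_r(I)$. If $V(I)=\infty$, then (11) forces $r<\bar\rho$. ∎

The next definition states what we guarantee beyond (3).

**Definition 1.** A point $x\in\mathcal B$ is *$(\delta,\xi)$-stable* if

(a) its nonzero entries have magnitude at least $\delta/2$;

(b) $f(y)\ge f(x)+\lambda/2$ for every feasible $y$ whose support is strictly contained in that of $x$;

(c) $F(y)\ge F(x)-\xi$ for every feasible $y$ with $\|y-x\|_\infty\le\delta/4$.

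Our first main result concerns identification and convergence.

**Theorem 4.3.** Let Assumption 1 hold, and put $\bar\delta=\sqrt{\lambda/\bar\rho}/(2a)$.

(i) Every iterate of level $j$ is an $\eta_j$-approximate local minimizer of (1) and is $(\bar\delta,E\eta_j)$-stable.

(ii) There is a last round, and it produces iterates of all levels. Let $I^*$ be its index set and $X^*$ the solution set of (2) for $I=I^*$. Then $X^*\ne\emptyset$, and every $x^*\in X^*$ is a $(\bar\delta,0)$-stable local minimizer of (1). Moreover, $I(x^k)=I(x^*)=I^*$ throughout the last round, $\operatorname{dist}(x^k,X^*)\to0$, and $F(x^k)\to F(x^*)$.

(iii) The whole sequence converges to a point of $X^*$ in case (S). It does so in case (C) if (2) has a multiplier for $I=I^*$.

*Proof.* By Lemma 4.2(i), there are finitely many rounds and $\rho\le2\bar\rho$. The threshold of each round thus satisfies $\delta=\sqrt{\lambda/(2\rho a^2)}\ge\bar\delta$.

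(i) An iterate $x$ satisfies $f(x)\le\Phi_\rho(x)\le\Phi_r(x)\le W+2\gamma$. So Theorem 3.2 applies to it, and $I(x)=I$. By (4), condition (3) holds with $\mu=\mu_r(x)$ and $\epsilon=\eta_j$.

Feasible points $y$ have $\Phi_\rho(y)=f(y)$. Theorem 3.2 therefore gives all of Definition 1, except (c) when $I(y)=I$. In that case (7) gives $f(y)\ge f_I^*\ge f(x)-E\eta_j$.

(ii) In the last round (12) never fails, and every level ends by Lemma 4.2(ii). The iterates lie in a compact level set of $f$, and $d(x^k)\to0$. So (2) is feasible for $I^*$. Theorem 2.2(iii) gives $\operatorname{dist}(x^k,X^*)\to0$.

Consequently every $x^*\in X^*$ satisfies
$$\Phi_\rho(x^*)=f^*_{I^*}=\lim f(x^k)\le W+2\gamma.$$
As in (i), Theorem 3.2 shows that $x^*$ is $(\bar\delta,0)$-stable and that $I(x^*)=I^*$. The convergence of $F(x^k)$ follows.

(iii) Apply Theorem 2.2(iii) to the last round. ∎

Our second main result bounds the work. Let $t$ bound the least multiplier norms of the *feasible* problems (2), with $t=\infty$ if one of them has no multiplier. Let $s\le n$ be the largest number of deletions tried in a pass. Put $J=4\Delta/\lambda$, or $J=\min\{4\Delta/\lambda,4n+1\}$ if $I_0=\emptyset$.

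**Theorem 4.4.** Let Assumption 1 hold and let $0<\epsilon\le\eta_0$. Define
$$R=\min\Big\{\rho_0+\frac{8\Delta}{\epsilon^2},\ \bar\rho+\frac{4(t+E)}\epsilon\Big\},\qquad \hat\rho=\min\{\bar\rho,R\},\qquad q=2+\log_2\frac{\hat\rho}{\rho_0}.$$

(i) The method finds a $(\bar\delta,E\epsilon)$-stable $\epsilon$-approximate local minimizer within
$$O\Big(q\big[J(s+1)\,T(\hat\rho,\eta_0)+T(R,\epsilon)\big]\Big)\tag{13}$$
iterations.

(ii) If (11) holds with $\bar\rho=\rho_0$, the set $I^*$ is found within $O(J(s+1)T(\bar\rho,\eta_0))$ iterations.

(iii) For a fixed problem and $\epsilon\to0$, the work in (i) is $O(\epsilon^{-1}\log\epsilon^{-1})$ in case (S) and $O(\epsilon^{-3/2})$ in case (C). If (2) has a multiplier for $I=I^*$, it is $O(\epsilon^{-1/2}\log\epsilon^{-1})$ and $O(\epsilon^{-1})$, respectively.

*Proof.* (i) Stop at the first iterate whose level satisfies $\eta_j\le\epsilon$. It has the required properties by Theorem 4.3(i). Up to that moment, $\eta_j>\epsilon/2$. By Lemma 4.2(ii) and Theorem 2.2(ii), $r$ is doubled only when $r<R$. Each round starts with $r=\rho$, so Lemma 4.2(i) shows that $\rho$ is doubled only when $\rho<\hat\rho$. Hence $\rho\le2\hat\rho$, $r\le2R$, and there are at most $q$ rounds.

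By Theorem 3.2, a round has at most $J$ passes. Each pass computes at most $s+1$ stationary points, at a cost of $O(T(\hat\rho,\eta_0))$ each. By Theorem 2.2(i), the rest of the round costs $O(T(R,\epsilon))$.

(ii) By Lemma 4.2(i), the first round is the last.

(iii) The first claim follows from (13), since $\hat\rho\le\bar\rho$ and $R=O(\epsilon^{-2})$. The run does not depend on $\epsilon$, so the work done before the last run of the penalty method is a constant. If $I^*$ has a multiplier, Theorem 2.2(ii) gives $r=O(1/\epsilon)$ in that run up to the stopping level. Theorem 2.2(i) completes the proof. ∎

Since the index set is eventually fixed, a solver for (2) that runs alongside the method passes its rate on to (1). Linear constraints give an example.

**Theorem 4.5.** In case (S), let $\mathcal K$ be polyhedral. In each round, start (8) for the selected set $I$, and perform one step of (8) after each iteration of the penalty method. For a fixed problem and $\epsilon\to0$, after $O(\log\epsilon^{-1})$ iterations in total, the $x$-component of (8) satisfies
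$$I(x)=I(x^*),\qquad \|x-x^*\|\le\epsilon,\qquad |F(x)-F(x^*)|\le\epsilon,$$
where $x^*$ is the local minimizer of Theorem 4.3.

*Proof.* The last selection ends after a number of iterations that is independent of $\epsilon$. From then on, $x\in\mathcal B_{I^*}$ converges R-linearly to $x^*$ by Lemma 2.3. Once $\|x-x^*\|<\bar\delta/2$, the supports agree and $F(x)-F(x^*)=f(x)-f(x^*)$. The claim follows because $f$ is locally Lipschitz. ∎

We next show that the factor $\sqrt{\bar\rho}$ in the cost of identification is necessary. Consider deterministic methods that know all the data except $A$. They learn about $A$ through queries $(x,\mu)\mapsto(Ax,A^T\mu)$. The proof uses the resisting oracle technique of Nemirovsky [15]; see also [17].

**Theorem 4.6.** For every integer $N\ge2$ there is a family of problems (1), with polyhedral $\mathcal K$, $\lambda=\sigma=L_f=1$ and $a=3$, that satisfy (11) with $I_0=\emptyset$ and $\bar\rho=\rho_0=81N^2$. No deterministic method making fewer than $N$ queries returns the support of a local minimizer for every member. Our method does so in $O(N\log N)$ iterations.

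*Proof.* Let $x=(\xi,z)\in\mathcal B=\mathbb R_+\times\mathbb R^{2N}$, let $\mathbf 1$ be the all-ones vector, and put $\beta=N^{-1/2}$. Take
$$f(x)=\sqrt N\,\xi+\tfrac12\xi^2+\tfrac12\|z-5\cdot\mathbf 1\|^2,$$
with the constraints
$$Mz+\xi w_0=\beta w_0,\qquad z\ge4\cdot\mathbf 1,\qquad\text{where } M=\sum_{j=1}^N(w_{j-1}-w_j)p_j^T.$$
The vectors $p_1,\dots,p_N$ are orthonormal and orthogonal to $\mathbf 1$. The vectors $w_0,\dots,w_{N-1}\in\mathbb R^{2N}$ are orthonormal, with $w_0$ fixed. The vector $w_N$ is either zero or one more orthonormal vector. In both cases $\|A\|\le3$, and no entry of $z$ vanishes at a feasible point.

*The two cases.* Suppose that $w_N=0$. The point $\xi=0$, $z=5\cdot\mathbf 1+\beta\sum_jp_j$ is feasible. The gradient of the Lagrangian vanishes there for the equality multiplier $-\beta\sum_{j=0}^{N-1}(N-j)w_j$, whose norm is at most $N$. This point is thus the unique solution of (2) for $I=\emptyset$, with value $1/2$. A local minimizer with $\xi>0$ would solve the same problem. So every local minimizer has $\xi=0$.

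Suppose that $w_N\ne0$. Then $\bar w=\sum_{j=0}^Nw_j$ satisfies $M^T\bar w=0$, so every feasible point has $\xi=\beta$. Points with $\xi=0$ have $d(x)^2\ge\beta^2/(N+1)\ge1/(2N^2)$. For $I=\emptyset$, the solution is $(\beta,5\cdot\mathbf 1)$, with value at most $3/2$. Its multiplier $-(\sqrt N+\beta)\bar w$ has norm at most $3N$.

*The lower bound.* Let $z^k$ and $\omega^k$ be the parts of the $k$th query on which $M$ and $M^T$ act. After receiving this query, choose unit vectors
$$p_k\perp\mathbf 1,p_1,\dots,p_{k-1},z^1,\dots,z^k,\qquad w_k\perp w_0,\dots,w_{k-1},\omega^1,\dots,\omega^k.$$
When the method stops, choose the remaining vectors in the same way, orthogonal to all queries. There are at most $2N-1$ conditions each time, so this is possible. The answer to query $k$ involves only vectors of index at most $k<N$. The answers are therefore the same if $w_N$ is replaced by zero. The method is wrong on one of these two instances.

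*The parameters.* We have $V(\emptyset)\le n+3/2$. If $x\in\mathcal B_I$ has $k$ entries with $|z_i|\le2$, then $|I|\le k+1$ and $f(x)\ge9k/2$. Hence
$$f(x)+n-|I|\ge n-1+7k/2.\tag{14}$$
This proves (11) when $I$ contains an index of $z$. For the other two sets $I$, (11) follows from (5) and the multiplier bounds if (2) is feasible. If (2) is infeasible, it follows from $V_{\bar\rho}(I)\ge n-1+81/4$.

Inequality (14) also gives $\Delta\le7/2$. At every point $\hat x$ of the selection method, its left side is at most $V(\emptyset)+\gamma$, which forces $k=0$. So $s\le1$, and Theorem 4.4(ii) gives the bound $O(N\log N)$. ∎

**Remark 4.7.** The conclusion of Theorem 4.3(ii) can fail for the dynamic penalty method of [11]. Take $f(x)=x^4$, $\mathcal B=[0,1]$, $\lambda=1$ and the constraint $x\ge0$. Start at $1$, with penalties $\rho_k=100\cdot2^k$ and tolerances $\epsilon_k=1/(k+1)$. A step is taken only when $4x^3>\epsilon_k$. It gives a value of at least $\frac23(\epsilon_k/4)^{1/3}>\sqrt{2/\rho_k}$, which survives thresholding. Thus $x^k\to0$, but $F(x^k)\to1\ne F(0)$.

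**Remark 4.8.** When $\bar\rho=9t^2/\lambda$, we have $\bar\delta=\lambda/(6ta)$, and this order is best possible. Take $f(x)=-tx$, $\mathcal B=[0,4\lambda/t]$ and the constraint $x\le2\lambda/t$. The only local minimizers are $0$ and $2\lambda/t$, with values $0$ and $-\lambda$. Neither is $(8\lambda/t,0)$-stable.

## 5 Concluding remarks

For an $l_0$ regularized cone program, the penalty that selects the support can stay bounded even when the penalty that enforces feasibility cannot. This gives finite identification without multipliers or nondegeneracy, and it leaves the accuracy-dependent work to convex subproblems.

Some questions remain. The number $\bar\rho$ can be very large when a support is nearly feasible. Theorem 4.6 shows that its square root must enter the cost of identification, but we have not shown that the factors $J$, $s$ and $q$ in (13) are necessary. In case (C) without a multiplier, we have proved convergence of the supports, of the objective values and of the distance to $X^*$, but not of the iterates themselves.
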